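# Tractable and Intractable Computation of RKHS Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel circuits make the maximum mean discrepancy (MMD) between compatible probabilistic circuits exactly computable. To bound the error of an expectation, the MMD must be multiplied by the RKHS norm of the integrand. We ask whether this second factor is also tractable, and find a sharp threshold. For a sum of two product kernels, the norm of any structured-decomposable circuit can be computed to $b$ bits in time polynomial in $b$ and the input length. For a sum of three, the problem is PSPACE-complete. It remains PSPACE-hard to approximate within a nearly exponential factor, even for three equally weighted Gaussian kernels and a parity function. We then show that two related tasks are PSPACE-hard: 1) ridge regression on a grid with two Gaussian kernels, up to constant additive error; 2) approximating the constant in the error bound of discrete black-box importance sampling.

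## 1 Introduction

Kernel methods rest on two norms that are dual to each other. The norm of a reproducing kernel Hilbert space (RKHS) measures the complexity of a function. Its dual measures the distance between distributions, and gives the MMD [Gretton et al., 2012] and the kernelized Stein discrepancies. Guarantees for kernel quadrature and black-box importance sampling [Liu and Lee, 2017] are products of the two.

Li et al. [2021] made the dual norm tractable on exponentially large domains. They represent kernels and distributions as circuits, and compute expected kernels exactly when these circuits are compatible. The other factor appears in their analysis of importance sampling as an unevaluated constant.

We ask the complementary question: *given a function and a kernel as compatible circuits, can we compute the RKHS norm of the function?* The boundary turns out to lie among the simplest kernel circuits, those that add a few product kernels. With two terms, polynomially many expected kernels give the norm to high precision. With three, even its order of magnitude is PSPACE-hard to find.

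The PSPACE-hardness results we know for succinct linear systems use general sparse matrices or a growing number of Kronecker terms. Our main contribution is a construction that packs any number of local linear constraints into three positive definite Kronecker products.

We then turn to regression and importance sampling, the two application areas of Li et al., and prove a hardness result in each.

## 2 RKHS Norms

Let $\mathbf X=(X_1,\dots,X_n)$ be discrete variables with joint domain $\mathcal X$. We identify functions on $\mathcal X$ with vectors, and a kernel $k$ with its matrix $K$. Unadorned norms are Euclidean or spectral, and $\preceq$ is the semidefinite order.

**Definition 2.1 (RKHS Norm).** For a positive semidefinite kernel $k$ and a function $f$, with the convention $0/0=0$,
$$\|f\|_k^2:=\sup_{\psi\in\mathbb R^{\mathcal X}}\frac{\langle f,\psi\rangle^2}{\psi^\top K\psi}.\tag{1}$$
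If $K$ is strictly positive definite, this equals $f^\top K^{-1}f$.

The expected kernel is $M_k(p,q)=p^\top Kq$, and $\mathit{MMD}^2(p,q)=M_k(p-q,p-q)$. Taking $\psi=p-q$ in (1) gives
$$|\mathbb E_pf-\mathbb E_qf|\le\|f\|_k\cdot \mathit{MMD}(p,q).$$
Our main result shows that the first factor can be intractable for kernels that make the second one easy. Throughout, $L$ denotes the bit length of the input.

**Theorem 2.2.** *Let $k$ be a sum of three strictly positive definite product kernels over variables with at most 16 values. Let $f$ be a product of univariate functions. All factors are given by rational tables.*

1. *Deciding whether $\|f\|_k$ exceeds a given rational number is PSPACE-complete.*
2. *For every fixed $\delta\in(0,1)$, approximating $\|f\|_k$ within a factor $2^{L^{1-\delta}}$ is PSPACE-hard.*
3. *Part 2 also holds when the three kernels are Gaussian, specified as in Definition 3.2, and $f$ is a parity function.*

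The factor in part 2 is close to optimal. The eigenvalues of $K$ lie between $2^{-O(L)}$ and $2^{O(L)}$, so $\|f\|$ is already a $2^{O(L)}$-approximation. The proof is given in Section 4, after the representations are fixed.

## 3 Circuit Representation

A *circuit* is a computational graph of weighted sum units, product units and univariate input units. It is *structured-decomposable* if the inputs of each sum depend on the same variables, and all products split their variables according to one binary tree. Parameters are rational and may be negative. A *probabilistic circuit* (PC) encodes a possibly unnormalized distribution. It is *deterministic* if the inputs of each sum have disjoint supports. In a *kernel circuit* (KC), the input units are functions of pairs $(x_i,x_i')$.

**Definition 3.1 ($r$-Term KC).** An $r$-term KC encodes
$$k(\mathbf x,\mathbf x')=\sum_{j=1}^r\prod_{i=1}^nk_{ji}(x_i,x_i'),\qquad\text{that is,}\qquad K=\sum_{j=1}^r\bigotimes_{i=1}^nK_{ji},$$
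where every $K_{ji}$ is strictly positive definite. Positive sum weights are absorbed into the inputs.

**Definition 3.2 (Gaussian Kernel).** A Gaussian kernel is a product kernel
$$\exp\Big(-\tfrac12\sum_i\|u_i(x_i)-u_i(x_i')\|^2\Big),$$
specified by a rational vector $u_i(a)$ for each value $a$ of each $X_i$.

**Expected kernels.** A product kernel can be split along any tree. Hence an $r$-term KC is kernel-compatible, in the sense of Li et al., with every pair of circuits that follow a common tree. Their recursion [Li et al., 2021, Theorem 4.3] then computes $M_k(f,f)$ in polynomial time for every structured-decomposable $f$. It uses only distributivity, so it also applies to signed circuits and complex input units.

## 4 Computation of RKHS Norms

We begin with the tractable side. The inverse of a two-term kernel is approximated very accurately by a small KC with complex inputs.

**Theorem 4.1.** *Let $k$ be a two-term KC with rational inputs and let $f$ be a structured-decomposable circuit. Then $\|f\|_k^2$ can be computed with relative error $2^{-b}$ in deterministic time polynomial in $L$ and $b$.*

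The proof, like those of the propositions below, is in the Appendix. Hardness for three terms follows from a gap theorem.

**Theorem 4.2.** *Given a quantified Boolean formula $\Phi$ and an integer $b\ge1$ in unary, one can construct in polynomial time invertible rational $15\times15$ matrices $F_{ji}$, for $j\in\{1,2\}$ and $i\le\nu$, and an index $\mathbf o$, with the following property. Put*
$$A_j=\bigotimes_{i=1}^\nu F_{ji}^\top F_{ji},\qquad \alpha=\big((I+A_1+A_2)^{-1}\big)_{\mathbf{oo}}.$$
*Then $\alpha\ge1-2^{-b}$ if $\Phi$ is true, and $\alpha\le2^{-b}$ if $\Phi$ is false. The number $\nu$ does not depend on $b$, and the output has $b\cdot\mathrm{poly}(\nu)$ bits.*

We first express $\Phi$ by many product constraints, and then compress them into three terms.

**From formulas to product constraints.** Deciding a prenex formula $\Phi$ with a 3-CNF body is PSPACE-complete [Stockmeyer and Meyer, 1973]. We may assume that each variable occurs in at most three clauses, and at most once in each. To achieve this, replace the occurrences of a variable by fresh innermost existential copies, and join the variable and its copies in a cycle of implications.

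Let $z_1,\dots,z_n$ be the variables in quantifier order. Let $E_i=\mathbb R^{\{*,0,1\}}$ and $E=\bigotimes_iE_i$, where $*$ means "unassigned". We impose two kinds of constraints on $\psi\in E$.

* *The move at $i$.* Consider any $\mathbf x$ with $x_{i-1}\ne *$ and $x_{i+1}=*$, dropping a condition whose index is out of range. Let $\mathbf x^a$ be $\mathbf x$ with its $i$-th letter set to $a$. If $z_i$ is existential, require $\psi(\mathbf x^*)=\psi(\mathbf x^0)+\psi(\mathbf x^1)$. If it is universal, require $\psi(\mathbf x^*)=\psi(\mathbf x^0)$ and $\psi(\mathbf x^*)=\psi(\mathbf x^1)$.
* *A clause.* Require $\psi(\mathbf x)=0$ whenever $\mathbf x$ gives every variable of the clause its falsifying bit.

Number these constraints $c=1,\dots,m$. Each has the form $B_c\psi=0$, where $B_c=\bigotimes_{i\in S_c}B_{ci}$ acts on a set $S_c$ of $s_c\le3$ variables and as the identity on the others. For a clause, each factor is a unit row vector. For the move at $i$, the factors are
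$$\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix}\text{ at }i-1,\qquad \begin{pmatrix}1&-1&-1\end{pmatrix}\text{ or }\begin{pmatrix}1&-1&0\\1&0&-1\end{pmatrix}\text{ at }i,\qquad\begin{pmatrix}1&0&0\end{pmatrix}\text{ at }i+1.$$
Every factor has norm less than 2. The factors at any one variable have at most eight rows in total.

**Proposition 4.3.** *If $\Phi$ is true, some $0/1$ vector $\psi\in E$ satisfies all constraints and has $\psi(*^n)=1$. If $\Phi$ is false, every $\psi\in E$ satisfies $|\psi(*^n)|\le2^{n+1}\max_c\|B_c\psi\|$.*

**From many constraints to three terms.** The idea is to give each string a degree, and to test constraint $c$ by an operator that raises degrees by exactly $c$. On a vector of degree zero, different tests cannot cancel, so they may be added together. We arrange for each test to be a sum of single-variable operators. The exponential of their sum is then a single Kronecker product.

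Let $E_{ci}$ be the codomain of $B_{ci}$. Enlarge the space of variable $i$ to
$$V_i=E_i\oplus\bigoplus_{c:\,i\in S_c}E_{ci},$$
which has dimension at most 11. Give degree $0$ to the basis letters of $E_i$ and degree $c$ to those of $E_{ci}$. Let $\hat B_{ci}:V_i\to V_i$ equal $B_{ci}$ on $E_i$ and vanish on the other summands.

For each constraint $c$, add a *counter* variable with basis letters $e_0,\dots,e_{s_c-1}$, where $e_j$ has degree $-cj$. Its shift is defined by $J_ce_j=e_{j-1}$ for $j\geq1$ and $J_ce_0=0$.

There are now $\nu=n+m$ variables, and the degree of a string is the sum of the degrees of its letters. Let $V$ be the tensor product of the $\nu$ spaces, and let $\mathbf o$ be the string $*^n$ with all counters at $e_0$. Extending single-variable operators by identities, define
$$Y_c=\sum_{i\in S_c}\hat B_{ci},\qquad N_c=Y_c-J_c,\qquad N=\sum_cN_c.$$
The operator $N_c$ raises degrees by exactly $c$. Moreover,
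$$U:=e^N=\bigotimes_i\Big(I+\sum_{c:\,i\in S_c}\hat B_{ci}\Big)\otimes\bigotimes_c\Big(I-J_c+\tfrac12J_c^2\Big)$$
is a Kronecker product of invertible rational matrices.

Let $\Pi_-,\Pi_0,\Pi_+$ project onto the strings of negative, zero and positive degree, and set
$$\Delta(\psi)^2=\|\Pi_-\psi\|^2+\|\Pi_+\psi\|^2+\|\Pi_+U\psi\|^2.$$

**Proposition 4.4.** *For some absolute integer constant $C$, the following holds with $\Gamma=2^{C\nu^2}$.*

1. *If $\Phi$ is true, some $\psi\in V$ has $\Pi_0\psi=\psi$, $U\psi=\psi$, $\psi(\mathbf o)=1$ and $\|\psi\|\le\Gamma$.*
2. *If $\Phi$ is false, every $\psi\in V$ has $|\psi(\mathbf o)|\le\Gamma\Delta(\psi)$.*

Each of the three summands of $\Delta^2$ can now be enforced by one product kernel.

*Proof of Theorem 4.2.* Set $\gamma=2^{-b-1}/\Gamma$ and $t=2^b\Gamma\gamma^{-\nu}$. With $d_H$ the Hamming distance, the matrices
$$G=\operatorname{diag}\big(t^{\deg\mathbf x}\big),\qquad D=\operatorname{diag}\big(\gamma^{d_H(\mathbf x,\mathbf o)}\big)$$
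are Kronecker products. Consider the quadratic form
$$\mathcal Q(\psi)=\|DG^{-1}\psi\|^2+\gamma^2\|G\psi\|^2+\gamma^2\|GU\psi\|^2.$$

If $\Phi$ is true, the vector of Proposition 4.4 is fixed by $G$ and $U$. Hence $\psi(\mathbf o)=1$ and $\mathcal Q(\psi)\le1+3\gamma^2\Gamma^2\le1+2^{-b}$.

If $\Phi$ is false, then, since degrees are integers, every $\psi$ satisfies
$$\mathcal Q(\psi)\ge t^2\gamma^{2\nu}\Delta(\psi)^2\ge4^b\psi(\mathbf o)^2.$$

Substitute $\xi=DG^{-1}\psi$, which leaves the coordinate at $\mathbf o$ unchanged. Then
$$\mathcal Q=\xi^\top(I+F_1^\top F_1+F_2^\top F_2)\xi,\qquad F_1=\gamma G^2D^{-1},\quad F_2=\gamma GUGD^{-1}.$$
Both $F_j$ are Kronecker products of invertible rational matrices $F_{ji}$. By (1), $\alpha=\sup_\psi\psi(\mathbf o)^2/\mathcal Q(\psi)$, which gives the two bounds.

Letter degrees are at most $2m$ in absolute value, so the entries of the $F_{ji}$ have $b\cdot\mathrm{poly}(\nu)$ bits. Finally, pad each $F_{ji}$ with an identity block to size 15. The old matrix $I+A_1+A_2$ is a direct summand of the new one, so $\alpha$ is unchanged. ∎

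**From tables to Gaussian kernels.** Let each variable take values in $\{0,1\}^4$, with characters $\chi_s(a)=(-1)^{s\cdot a}$ and $\chi_{\mathbf s}(\mathbf x)=\prod_i\chi_{s_i}(x_i)$. The *coefficient matrix* $\hat K$ of a kernel is defined by
$$k(\mathbf x,\mathbf x')=\sum_{\mathbf s,\mathbf s'}\hat K_{\mathbf{ss}'}\chi_{\mathbf s}(\mathbf x)\chi_{\mathbf s'}(\mathbf x').$$
The characters form a basis, so $\|\chi_{\mathbf s}\|_k^2=(\hat K^{-1})_{\mathbf{ss}}$ for strictly positive definite $k$. We identify the 15 letters of Theorem 4.2 with the nonzero $s\in\{0,1\}^4$, and write $v(a)=(\chi_s(a))_{s\ne0}$.

**Proposition 4.5.** *Let $F^\top F$ have its eigenvalues in $[1/R,R]$, and let $0<\varepsilon\le R^{-2}$. The univariate Gaussian kernel $\kappa$ with $u(a)=\varepsilon Fv(a)$ satisfies*
$$(1-\rho)\,(1\oplus\varepsilon^2F^\top F)\preceq\hat\kappa\preceq(1+\rho)\,(1\oplus\varepsilon^2F^\top F),\qquad\rho=O(\varepsilon R^2).$$

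*Proof of Theorem 2.2.* Take $K=I+A_1+A_2$ and let $f$ be the indicator of $\mathbf o$, so that $\|f\|_k^2=\alpha$. Theorem 4.2 with $b=4$ and the threshold $1/2$ gives the hardness in part 1.

For general $b$, the norms in the two cases differ by a factor $\Omega(2^{b/2})$, while $L\le b\cdot\mathrm{poly}(\nu)$. Taking $b$ to be a sufficiently large polynomial in $\nu$ makes $L^{1-\delta}\le b/8$. This proves part 2.

For part 3, put $F_{0i}=I$ and apply Proposition 4.5 to all $F_{ji}$ with $j\in\{0,1,2\}$. We can take $R=2^{b\cdot\mathrm{poly}(\nu)}$. Choose $\varepsilon=4^{-\ell}$, with a positive integer $\ell\le b\cdot\mathrm{poly}(\nu)$, so that $\rho\le1/(4\nu)$. Kronecker products preserve the order on positive semidefinite matrices. The resulting Gaussian kernels $k_0,k_1,k_2$ therefore satisfy
$$\tfrac12Z_j\preceq\hat K_j\preceq2Z_j,\qquad Z_j=\bigotimes_i\big(1\oplus\varepsilon^2F_{ji}^\top F_{ji}\big).\tag{2}$$
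On the strings of nonzero characters, $Z_0+Z_1+Z_2$ has the direct summand $\varepsilon^{2\nu}(I+A_1+A_2)$. Thus $k=k_0+k_1+k_2$ satisfies
$$\alpha/2\le\varepsilon^{2\nu}\|\chi_{\mathbf o}\|_k^2\le2\alpha.$$
The input length is still $b\cdot\mathrm{poly}(\nu)$, so the argument for part 2 applies.

For membership in PSPACE, write $f^\top K^{-1}f=\det(K+ff^\top)/\det K-1$ and clear denominators. Integer determinants are computable in space polylogarithmic in the size of their input [Berkowitz, 1984; Borodin, 1977]. Our matrices have exponential size, and any entry can be recomputed in polynomial time when needed. ∎

## 5 RKHS Norms in Action

### 5.1 Ridge Regression on a Grid

Suppose that every $\mathbf x\in\mathcal X$ carries a label $f(\mathbf x)$, given by a structured-decomposable circuit. Kernel ridge regression with unit regularization returns
$$\bar f=\arg\min_h\sum_{\mathbf x}(h(\mathbf x)-f(\mathbf x))^2+\|h\|_k^2=K(K+I)^{-1}f.$$
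This is also the posterior mean of a Gaussian process under unit noise.

If $k$ is a one-term KC, then $K+I$ has two terms. Theorem 4.1 and polarization then give each entry of $\bar f=f-(K+I)^{-1}f$ to $b$ bits in polynomial time. With one more kernel, constant accuracy is already hard.

**Corollary 5.1.** *Let $k$ be a sum of two Gaussian kernels and let $f$ be a parity function with values $\pm1$. It is PSPACE-hard to distinguish the following cases:*

* *$|\bar f(\mathbf x)-f(\mathbf x)|\le0.01$ for all $\mathbf x$;*
* *$|\bar f(\mathbf x)|\le0.01$ for all $\mathbf x$.*

*Proof.* Take $k=k_1+k_2$ from (2), with $b=4\nu+15$, and $f=\chi_{\mathbf o}$. Add $(\ell-1)\nu$ variables with 16 values, which $k$ and $f$ ignore. Then $|\mathcal X|=\varepsilon^{-2\nu}$, and the identity matrix has coefficient matrix $\varepsilon^{2\nu}I$.

Put $A=A_1+A_2$ and $\theta=f^\top(K+I)^{-1}f/|\mathcal X|$. By (2),
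$$\big((I+2A)^{-1}\big)_{\mathbf{oo}}\le\theta\le\big((I+A/2)^{-1}\big)_{\mathbf{oo}}.$$
Diagonalizing $A$ gives $\theta\le2\alpha$ and $1-\theta\le2(1-\alpha)$.

The matrix $S=K(K+I)^{-1}$ satisfies $0\preceq S\preceq I$. Hence
$$\|\bar f\|^2\le f^\top Sf=|\mathcal X|(1-\theta),\qquad\|f-\bar f\|^2\le f^\top(I-S)f=|\mathcal X|\theta.$$
So $\bar f$ has mean square at most $2^{1-b}$ if $\Phi$ is true, and $f-\bar f$ does if $\Phi$ is false. Both functions depend only on the first $\nu$ variables. Their squared values, in the respective cases, are therefore at most $16^\nu2^{1-b}=2^{-14}<0.01^2$. ∎

### 5.2 The Error Bound of Black-box Importance Sampling

Let $p$ be a positive distribution on $\{0,1\}^d$, and let $\neg_i$ flip bit $i$. The Stein kernel $k_p$ of Yang et al. [2018] has matrix
$$K_p=\sum_i\mathcal T_iK\mathcal T_i^\top,\qquad(\mathcal T_ig)(\mathbf x)=g(\neg_i\mathbf x)-\frac{p(\neg_i\mathbf x)}{p(\mathbf x)}g(\mathbf x).$$

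Li et al. bound the error of a weighted sample by its Stein discrepancy times $C_f=\|f-\mathbb E_pf\|_{k_p}$. They also show that the discrepancy of a PC from a compatible deterministic PC $p$ is tractable. The constant $C_f$ is intractable for such targets, even with the base kernel used in their experiments. A Stein kernel has many terms, so a direct reduction suffices here.

**Proposition 5.2.** *Let $k(\mathbf x,\mathbf x')=\exp(-d_H(\mathbf x,\mathbf x')/d)$. For every fixed $\delta\in(0,1)$, approximating $C_f$ within a factor $2^{L^{1-\delta}}$ is PSPACE-hard. This holds when $p$ is a positive, deterministic, structured-decomposable PC with $O(d)$ units and $f$ is a difference of two point indicators.*

## 6 Related Work

Gaussian process inference exploits Kronecker structure for one product kernel plus noise [Saatçi, 2011], and for two Kronecker terms by simultaneous diagonalization [Rakitsch et al., 2013]. Theorem 4.1 combines the latter idea with quadrature approximations of inverses in the style of Grasedyck [2004]. Longer sums are handled by iterative tensor methods [König et al., 2023]. Unless P = PSPACE, Theorem 2.2 excludes a worst-case polynomial-time solver for three terms when the number of variables grows. It is not restricted to a query model, as the Kronecker matrix-vector bounds of Meyer et al. [2025] are.

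The closest hardness results concern succinct linear algebra. Inverting exponentially ill-conditioned sparse matrices is PSPACE-hard, as is estimating the ground energy of a local Hamiltonian to exponential precision [Harrow et al., 2009; Fefferman and Lin, 2018]. Hardness with polynomially many product terms is therefore expected. Proposition 4.3 is the usual span program for a formula [Karchmer and Wigderson, 1993], applied to a game tree. To our knowledge, the reduction to three terms is new.

For matrix product operators, Kliesch et al. [2014] prove that testing positivity is NP-hard, whereas our kernels are positive by construction. De las Cuevas et al. [2019] describe a contrast between bond dimensions two and three that concerns separable decompositions.

Encoding a grading and a unipotent operator by three filtrations is an idea we borrow from the description of mixed Hodge structures by Deligne [1994], although we use no result of that theory. Proposition 4.5 is an elementary case of the flat limit of kernels [Barthelmé and Usevich, 2021]. Proposition 5.2 combines a theorem of Wrochna [2018] with the standard variational argument for effective resistance.

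## 7 Conclusion

The structure that makes expected kernels tractable does not do the same for RKHS norms. These are tractable for two product terms and PSPACE-complete for three, where they also resist approximation. Our three-term instances use exponentially ill-conditioned input units, and our Gaussian kernels embed the values of each variable differently. We leave open the three-term problem for well-conditioned inputs, for Boolean variables, and for Gaussian kernels on scalar coordinates that differ only in their length scales.

## Appendix: Proofs

**Proof of Theorem 4.1.** Write $K=P+Q$ with $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$. Put $C_i=P_i^{-1/2}Q_iP_i^{-1/2}$. Then
$$K^{-1}=P^{-1/2}\Big(I+\bigotimes_iC_i\Big)^{-1}P^{-1/2}.$$
The inputs are rational and strictly positive definite, so the eigenvalues of $\bigotimes_iC_i$ lie in $[e^{-T},e^T]$ for some integer $1\le T\le\mathrm{poly}(L)$.

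Let $W=T+b+1$. The identity $\int_{\mathbb R}\operatorname{sech}(\pi\omega)e^{\mathrm i\omega u}\,d\omega=\operatorname{sech}(u/2)$ and Poisson summation give
$$\frac1W\sum_{j\in\mathbb Z}\operatorname{sech}(\pi j/W)\,e^{\mathrm iju/W}=\sum_{l\in\mathbb Z}\operatorname{sech}(u/2+\pi lW).$$
For $|u|\le T$, the terms with $l\ne0$ sum to at most $5e^{T/2-\pi W}$. The terms with $|j|>W^2$ contribute at most $2e^{-\pi W}$. Since $\operatorname{sech}(u/2)\ge e^{-T/2}$, the sum truncated to $|j|\le W^2$ approximates $\operatorname{sech}(u/2)$ with relative error at most $7e^{T-\pi W}\le2^{-b-1}$.

Now apply $(1+e^u)^{-1}=\frac12e^{-u/2}\operatorname{sech}(u/2)$ to each eigenvalue $e^u$. It follows that the real symmetric matrix
$$\tilde K=\sum_{|j|\le W^2}\frac{\operatorname{sech}(\pi j/W)}{2W}\bigotimes_iP_i^{-1/2}C_i^{-1/2+\mathrm ij/W}P_i^{-1/2}$$
lies between $(1\pm2^{-b-1})K^{-1}$.

All factors have norm at most $2^{\mathrm{poly}(L)}$, and $K^{-1}\succeq2^{-\mathrm{poly}(L)}I$. Computing the coefficients and factors to $\mathrm{poly}(L,b)$ bits therefore changes $f^\top\tilde Kf$ by at most $2^{-b-1}f^\top K^{-1}f$. The rounded quadratic form is a weighted sum of $2W^2+1$ expected product kernels, each computed exactly as in Section 3. We return its real part. ∎

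**Proof of Proposition 4.3.** Call a string a *position* of depth $j$ if it consists of $j$ bits followed by $n-j$ stars. Positions are the nodes of the game tree of $\Phi$.

Suppose that $\Phi$ is true. Fix a winning strategy for the existential player, and let $\psi$ indicate the positions reachable under it. In a move constraint, the conditions on $x_{i-1}$ and $x_{i+1}$ ensure that $\mathbf x^*,\mathbf x^0,\mathbf x^1$ are either all positions or all non-positions. In the second case all three values vanish. In the first case they are a node and its two children. An unreachable node has no reachable child. A reachable node has one if it is existential and two if it is universal. Thus the move constraints hold. Every reachable position extends to a satisfying assignment, so the clause constraints hold too.

Suppose that $\Phi$ is false, and let $\eta=\max_c\|B_c\psi\|$. We show by downward induction that
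$$|\psi(\mathbf x)|\le(2^{n-j+1}-1)\eta$$
at every position $\mathbf x$ of depth $j$ that is losing for the existential player. At depth $n$, some clause is falsified, so $|\psi(\mathbf x)|\le\eta$. At an existential node, both children are losing, and $\psi(\mathbf x)$ is within $\eta$ of the sum of their values. At a universal node, some child is losing, and $\psi(\mathbf x)$ is within $\eta$ of its value. This completes the induction, and the root $*^n$ is losing. ∎

**Proof of Proposition 4.4.** Any product $\hat B_{ci}\hat B_{c'i}$ at the same variable is zero. Hence all the $Y_c$ and $J_c$ commute, and
$$Y_c^{s_c}=s_c!\prod_{i\in S_c}\hat B_{ci},\qquad J_c^{s_c}=0.\tag{3}$$
In particular, $\|Y_c^{s_c}\psi_0\|=s_c!\,\|B_c\psi_0\|$ for $\psi_0\in E$. We also have $\|Y_c\|\le6$, $\|J_c\|\le1$ and $\|U\|\le e^{7m}$.

*Part 1.* Let $\psi_0\in E$ be the vector of Proposition 4.3, and set
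$$\psi=\sum_{0\le j_1<s_1}\cdots\sum_{0\le j_m<s_m}\big(Y_1^{j_1}\cdots Y_m^{j_m}\psi_0\big)\otimes e_{j_1}\otimes\dots\otimes e_{j_m}.$$
Every summand has degree zero. Moreover, $\psi(\mathbf o)=1$ and $\|\psi\|\le3^{n/2}(1+6+36)^m$.

In $(Y_c-J_c)\psi$, the sum over $j_c$ telescopes. Only terms containing $Y_c^{s_c}\psi_0$ remain, and these vanish by (3). Thus $N_c\psi=0$ for all $c$, and $U\psi=\psi$.

*Part 2.* Let $\psi\in V$ and $\psi'=\Pi_0\psi$. Since $U-I$ strictly raises degrees, $(U-I)\psi'=\Pi_+U\psi'$. Therefore
$$\|(U-I)\psi'\|\le\|\Pi_+U\psi\|+\|U\|\,\|\psi-\psi'\|\le(1+e^{7m})\Delta(\psi).$$

The operator $N$ is a sum of $\nu$ commuting operators whose cubes vanish. So $N^{2\nu+1}=0$, and
$$N=\log U=\sum_{j=1}^{2\nu}\frac{(-1)^{j-1}}j(U-I)^j.$$
It follows that
$$\|N\psi'\|\le2\nu(1+e^{7m})^{2\nu}\Delta(\psi).\tag{4}$$

The vector $N_c\psi'$ has degree exactly $c$. These vectors are thus mutually orthogonal, and $\|N_c\psi'\|\le\|N\psi'\|$. By (3),
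$$Y_c^{s_c}=Y_c^{s_c}-J_c^{s_c}=\Big(\sum_{j=0}^{s_c-1}Y_c^jJ_c^{s_c-1-j}\Big)N_c,$$
so $\|Y_c^{s_c}\psi'\|\le43\|N\psi'\|$.

Let $\psi_0$ be the component of $\psi'$ with all counters at $e_0$. It has degree zero, and all letters of $V_i$ outside $E_i$ have positive degree, so $\psi_0\in E$. Since $Y_c$ does not act on the counters, $\|B_c\psi_0\|\le\|Y_c^{s_c}\psi'\|$. Proposition 4.3 and (4) now give
$$|\psi(\mathbf o)|=|\psi_0(*^n)|\le43\cdot2^{n+1}\|N\psi'\|\le2^{O(\nu^2)}\Delta(\psi).\qquad∎$$

**Proof of Proposition 4.5.** Put $A=F^\top F$ and $q(a)=v(a)^\top Av(a)=O(R)$. Since $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$,
$$\kappa(a,a')=1-\tfrac{\varepsilon^2}2\big(q(a)+q(a')\big)+\varepsilon^2v(a)^\top Av(a')+O(\varepsilon^4R^2).$$
The terms $q(a)$ and $q(a')$ affect only the row and column of the zero character. Thus, for $s,s'\ne0$,
$$\hat\kappa_{00}=1+O(\varepsilon^2R),\qquad\hat\kappa_{0s}=O(\varepsilon^2R),\qquad\hat\kappa_{ss'}=\varepsilon^2A_{ss'}+O(\varepsilon^4R^2).$$
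With $Z=1\oplus\varepsilon^2A$, this gives
$$\|Z^{-1/2}(\hat\kappa-Z)Z^{-1/2}\|=O\big(\varepsilon^2R+\varepsilon R^{3/2}+\varepsilon^2R^3\big)=O(\varepsilon R^2).\qquad∎$$

**Proof of Proposition 5.2.** Wrochna [2018] proves that the following problem is PSPACE-complete for some fixed digraph $H$. Given two walks in $H$ of the same length, decide whether one can be turned into the other by changing one vertex at a time, with every intermediate sequence a walk.

Encode each vertex of a walk by a one-hot block of bits. Let $S\subseteq\{0,1\}^d$ be the set of encoded walks of the given length. Let $\mathbf u,\mathbf v\in S$ encode the two given walks, which we may assume are distinct.

Put $\tau=2^{-b}$. Let $w=1$ on $S$ and $w=\tau$ elsewhere, and let $p\propto w$. A fixed deterministic finite automaton recognizes $S$. Unrolling it gives a deterministic structured-decomposable PC for $p$ with $O(d)$ units. Take $f=\mathbf 1_{\mathbf u}-\mathbf 1_{\mathbf v}$, so that $\mathbb E_pf=0$.

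Write the vector in (1) as $\psi(\mathbf x)=w(\mathbf x)h(\mathbf x)$. Then $\langle f,\psi\rangle=h(\mathbf u)-h(\mathbf v)$ and
$$\psi^\top K_p\psi=\sum_ir_i^\top Kr_i,\qquad r_i(\mathbf x)=(\mathcal T_i^\top\psi)(\mathbf x)=w(\neg_i\mathbf x)\big(h(\neg_i\mathbf x)-h(\mathbf x)\big).$$
The factors of $K$ have eigenvalues $1\pm e^{-1/d}$, so $(2d)^{-d}I\preceq K\preceq2^dI$. The quadratic form vanishes only for constant $h$, so $C_f$ is finite.

Call an edge of the hypercube *strong* if it has an endpoint in $S$. All strings in $S$ have the same Hamming weight, so a path of strong edges alternates between $S$ and its complement. Two distinct strings of $S$ have a common neighbor exactly when their walks differ in one vertex. Hence the answer to the reconfiguration problem is yes exactly when a strong path joins $\mathbf u$ and $\mathbf v$.

If there is such a path, take a simple one, of length at most $2^d$. The difference of $h$ across each of its edges is, up to sign, a separate entry of some $r_i$. By Cauchy–Schwarz,
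$$(h(\mathbf u)-h(\mathbf v))^2\le2^d\sum_i\|r_i\|^2\le(4d)^d\,\psi^\top K_p\psi,$$
so $C_f^2\le(4d)^d$.

Otherwise, let $h$ indicate the strings reachable from $\mathbf u$ along strong edges. Then $h(\mathbf u)-h(\mathbf v)=1$ and $|r_i(\mathbf x)|\le\tau$ everywhere, so $C_f^2\ge4^b/(d\,4^d)$.

The input has $b\cdot\mathrm{poly}(d)$ bits. Taking $b$ to be a sufficiently large polynomial in $d$ gives the stated factor. ∎
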